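# ON THE UNIMODALITY OF THE AVERAGE SAMPLE NUMBER AND THE ROBUSTNESS OF SEQUENTIAL DATA FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion center applies Wald's sequential probability ratio test (SPRT) to the bits of $K$ sensors which use a fixed common rule. Its worst-case expected sample size is studied when the observation laws lie in 2-alternating capacity classes.

For stationary observations this raises a classical question: is the average sample number (ASN) of an SPRT a unimodal function of the true parameter? Unimodality is proved for every one-parameter exponential family with bounded log-likelihood ratio, provided that both logarithmic thresholds exceed an absolute multiple of the bound. The ratio of the thresholds is arbitrary. A corresponding result covers normal and other log-concave families. Some restriction is necessary, since for every $K$ there are binomial SPRTs whose ASN has arbitrarily many local maxima.

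For observation laws which react to the past, with sensors independent within each round, a transition is located up to constant factors. The SPRT is exactly minimax while the distance between its logarithmic thresholds is at most a constant times $\sqrt K e^{KJ}$, where $J$ is the Chernoff information of one sensor bit. Beyond a larger constant multiple, no fusion rule guarantees the least-favorable performance, provided that the bit probability is actually uncertain.

## I. INTRODUCTION AND PROBLEM FORMULATION

Robust sequential detection is usually carried out by designing an SPRT for a least-favorable pair of distributions. Such a pair maximizes the error probabilities, in centralized and in distributed systems ([2]-[4]), but it need not maximize the expected sample size [5]. Geraniotis and Chau [1] treat sequential fusion as the number of sensors tends to infinity. Their result concerns an exponential rate, and its sample-size part rests on an approximate condition. In [6] the robustness of the sample size is established in a limit of shrinking neighborhoods (see also [7]). In [8] strictly minimax tests are characterized through an integral equation, and the least-favorable laws obtained there depend on the past data.

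In the model of [1] the sensor counts are binomial, so the worst case is determined by the shape of the ASN function. A single peak has long been described as the typical shape ([9], [10]). For symmetric thresholds it is known for the simple random walk [11], and it follows from Anderson's inequality for normal steps. Corrected diffusion approximations [12] give accurate values of the ASN but do not determine the number of its maxima. We know of no earlier general theorem or counterexample.

Both are given here (Propositions 1 and 3). The difficulty is that the ASN can be extremely flat, near its peak when the thresholds are unequal and on plateaus far from the peak. We also determine, up to constants, the thresholds for which the fusion SPRT remains exactly minimax against past-dependent laws of the kind considered in [8] (Proposition 4).

Let $v_0,v_1$ be 2-alternating capacities of total mass one on a Polish space. The uncertainty class under $H_m$ is

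$$\mathcal P_m=\{P:\ P(S)\le v_m(S)\text{ for all Borel }S\},\qquad m=0,1. \tag{1}$$

**Lemma 1** ([3])**:** There are $\hat P_m\in\mathcal P_m$ and a version $\pi$ of $d\hat P_1/d\hat P_0$ which is stochastically largest over $\mathcal P_0$ under $\hat P_0$ and stochastically smallest over $\mathcal P_1$ under $\hat P_1$.

In every round each sensor takes a new observation and sends 1 if $\pi$ exceeds a fixed common threshold. Let $p$ and $q$ be the probabilities of a 1 under $\hat P_0$ and $\hat P_1$, with $0<p<q<1$. By Lemma 1, the true probability is at most $p$ under $H_0$ and at least $q$ under $H_1$. A round with $k$ ones has log-likelihood ratio

$$Z=wk-Kd,\qquad d=\ln\frac{1-p}{1-q},\qquad w=d+\ln\frac qp. \tag{2}$$

Put $S_n=Z_1+\dots+Z_n$. For $a,b>0$ the SPRT stops at $N=\min\{n\ge1:S_n\notin(-a,b)\}$ and decides $H_1$ if $S_N\ge b$. We write $W=a+b$.

The drift of $S_n$ vanishes at the bit probability $r=d/w\in(p,q)$. Define $s\in(0,1)$ by $r/(1-r)=e^{sw}p/(1-p)$. With $\mathrm{kl}$ denoting binary relative entropy, the Chernoff information of one bit is $J=\mathrm{kl}(r,p)=\mathrm{kl}(r,q)$.

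**Assumption 1 (A1):** Given $H_m$ and all earlier rounds, the $K$ observations of a round are independent, with laws in $\mathcal P_m$.

General operating conditions satisfying (A1) are called **reactive**. They are called **stationary** if one law serves for all sensors and rounds, as in [1].

**Lemma 2** ([13]; [10], Chapter 3)**:** Under the least-favorable pair, the SPRT minimizes both expected sample sizes among fusion rules with no larger error probabilities. It is a Bayes rule for some positive priors, losses and sampling cost, for which stopping is strictly worse than continuing whenever $S_n\in(-a,b)$.

A monotone coupling of the bits shows that the least-favorable pair maximizes both error probabilities of the SPRT under (A1). We call the SPRT **exactly minimax** over a set of operating conditions if the pair also maximizes $E[N]$ under each hypothesis. By Lemma 2, no fusion rule with the same error guarantees then has a smaller worst-case sample size under either hypothesis.

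Section II deals with the shape of the ASN and with stationary conditions. Section III deals with reactive conditions. The letters $c,C$ denote positive constants which may change from line to line.

## II. UNIMODALITY OF THE AVERAGE SAMPLE NUMBER

### II.A Exponential Families and Large Drift

Consider an SPRT between two members of any one-parameter exponential family. Its increment $Z$ has mean zero under an intermediate member. Let $F$ be the law of $Z$ under that member, $\sigma^2>0$ its variance, and $\psi$ its cumulant generating function. The family can be written as

$$F_\theta(dz)=e^{\theta z-\psi(\theta)}F(dz),\qquad \theta\in\Theta=\operatorname{int}\{\psi<\infty\}.$$

In this section $E$ refers to $F_\theta$ and $E_0$ to $F$. The symbols $E^-$ and $E^+$ denote expectations restricted to lower and upper exit. Put

$$f(\theta)=E[N],\qquad \mu=\psi'(\theta),\qquad M_n=S_n-n\mu.$$

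The tails of $N$ are geometric, locally uniformly in $\theta$. The expectations below may therefore be differentiated through the likelihood ratio $e^{\theta S_N-N\psi(\theta)}$. In particular, $f$ is analytic and $f'=E[NM_N]$.

**Assumption 2 (A2):** For some $\Delta>0$ and for both signs,

$$F(\pm Z\ge x+y)\le e^{1-y/\Delta}F(\pm Z\ge x),\qquad x,y\ge0. \tag{3}$$

In addition, either (i) $|Z|\le\Delta$, or (ii) $\sigma\ge\eta\Delta$ for a given $\eta>0$.

Condition (3) is automatic in case (i). Case (ii) covers log-concave laws (see Appendix). Up to Proposition 1, constants are absolute in case (i) and depend only on $\eta$ in case (ii), unless stated otherwise.

Rescale so that $\Delta=1$, and let $a,b\ge1$. Applying (3) with $x=1$ gives $E_0[Z^2e^{|Z|/2}]\le C\sigma^2$. Hence, on a complex disc of absolute radius,

$$\psi(\theta)=\sigma^2\big(\theta^2/2+O(\theta^3)\big). \tag{4}$$

Fix a sufficiently small absolute $\theta_1>0$.

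**Lemma 3:** Let $0<\theta_0\le\theta_1$. Under (A2), if $a,b\ge C(\theta_0)$, then $f'(\theta)<0$ for all $\theta\ge\theta_0$ in $\Theta$.

**Proof:** Constants here may depend on $\theta_0$. Let $\tau$ be the time at which the walk started at $y$ first reaches $[b,\infty)$, and let $h(y)$ be its mean. The function $h$ is nonincreasing. Splitting an ascent into ascents of height $b$ gives $h(-x)\le(2+x)h(0)$ for $x\ge0$. The strong Markov property and a change of measure give, for $G\ge0$,

$$f=h(0)-E^-[h(S_N)], \tag{5}$$

$$E^-[(2+|S_N|)^2G(N)]\le Ce^{-\theta a/2}\sup_{n\ge1}G(n)e^{-n\psi}. \tag{6}$$

*Case (ii).* For $y<b$ put $D(z)=h(y)-h(y+z)$. This function is nondecreasing, with $D(0)=0$ and $E[D(Z)]=1$. Chebyshev's association inequality, applied conditionally on $Z>0$, gives

$$\operatorname{Cov}(Z,D(Z))\ge\operatorname{Cov}(Z,D(Z)^+)\ge E[Z-\mu;Z>0]=E[\mu-Z;Z\le0]=:\gamma.$$

Take the covariation of the martingales $M_n$ and $n+h(S_n)$, both stopped at $N$. This yields

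$$f'\le-\gamma f+E^-[(\mu N+|S_N|)h(S_N)].$$

Here $\psi\ge c$. By (6), the last term is at most $C(1+\mu)e^{-\psi-\theta a/2}h(0)$. By (5) and (6), $f\ge h(0)/2$ for large $a$.

Since $F$ has mean zero, variance at least $\eta^2$ and uniformly exponential tails, $F([-\rho,-1/\rho])\ge1/\rho$ for some constant $\rho$. Thus $\gamma\ge c(1+\mu)e^{-\psi-\rho\theta}$, and $f'<0$ once $a$ is large.

*Case (i).* Boundedness and (4) give

$$c\sigma^2\le\psi,\ \mu\le\sigma^2e^\theta,\qquad \psi''\le\sigma^2e^\theta,\qquad\psi\le\theta,$$

where the first pair of bounds applies to both $\psi$ and $\mu$.

Let $\dot h(y)=E[\tau M_\tau]$ be the derivative of $h(y)$ in $\theta$. The quantity $\mu\tau+M_\tau$ differs from $b-y$ by at most 1. Therefore $\mu|\dot h|\le(\psi''h)^{1/2}+\psi''h$. For $y\le0$ we have $\mu h\ge1$, and so $|\dot h|\le Ce^\theta h$. Differentiating (5) and using (6), we obtain

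$$f'\le\dot h(0)+Ce^{\theta-\theta a/2}h(0). \tag{7}$$

To bound $\dot h(0)$, divide time into blocks of length $n=\lceil1/\psi\rceil$. Then $n\psi\le1+\theta$, and $v=n\sigma^2$ lies in $[e^{-\theta},C]$.

Consider a block which begins at $y$ before $\tau$. Write $S_1,\dots,S_n$ for its own partial sums. Let $T$ be the conditional mean, given its steps, of the time from the beginning of the block to $\tau$. Then $\dot h(0)$ is the expected sum of $\operatorname{Cov}(S_n,T)$ over these blocks. Coordinatewise nondecreasing functions of independent variables have nonnegative covariance [14]. Since $T$ is nonincreasing in each step, all terms of the sum are nonpositive.

For a constant $\rho$ put

$$\Phi=\min\{(-S_n)^+,\ (2\rho-\max_{j\le n}S_j)^+\}.$$

Then $S_n+\Phi$ is nondecreasing in each step. If $y\le b-2\rho$ and $\Phi>0$, then $T\ge n+h(y)=n+E[T]$. For such $y$ it follows that

$$\operatorname{Cov}(S_n,T)\le-\operatorname{Cov}(\Phi,T)\le-nE[\Phi].$$

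Now $E_0[S_n^4]\le3v^2+v\le Cv$, so Hölder's inequality gives $E_0[(-S_n)^+]\ge cv$. Doob's inequality gives $E_0[|S_n|;\max_j|S_j|>\rho]\le4v/\rho$. For a large constant $\rho$, a change of measure therefore yields

$$E[\Phi]\ge cv\,e^{-n\psi-\rho\theta}\ge ce^{-C\theta}.$$

By Wald's identity, the expected number of blocks which begin before the walk reaches $b-2\rho$ is at least $(b-2\rho)/(n\mu)$. For large $b$ this is at least $h(0)/(2n)$. Hence $\dot h(0)\le-ce^{-C\theta}h(0)$, and (7) is negative for large $a$. ∎

### II.B Small Drift

For $|\theta|\le\theta_1$ let $\kappa=2\theta+O(\theta^2)$ solve $\psi(\theta-\kappa)=\psi(\theta)$, and put $\nu=\sigma^2\kappa/\mu$. By (4), $\kappa$ is a smooth parameter with $|\kappa|\le1/8$. The functions $\theta$ and $\ln\nu$ are bounded together with two derivatives in $\kappa$. In this subsection primes denote derivatives in $\kappa$, and values at $\kappa=0$ are defined by continuity. Let

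$$\varphi(t,\xi)=\frac1t\left(\frac{1-e^{-t\xi}}{1-e^{-t}}-\xi\right),\qquad u(y)=W^2\varphi\Big(\kappa W,\frac{y+a}W\Big).$$

Since $E[e^{-\kappa Z}]=1$, we have $u(y)-E[u(y+Z)]=\mu/\kappa$. Optional stopping gives the exact formula

$$\sigma^2f=\nu(U+R),\qquad U=u(0),\qquad R=-E[u(S_N)]. \tag{8}$$

The term $U$ is Wald's approximation, and $R$ is due to the excess over the thresholds. For $\kappa\ge0$ they will be compared on the scales

$$\ell=\min(W,1/\kappa),\qquad a_*=\min(a,\ell),\qquad\Lambda=a_*+\ell^2/W.$$

**Lemma 4:** For $\kappa\ge0$ we have $ca_*b\le U\le Ca_*b$. Moreover, there is an absolute $c_0>0$ such that

$$|U'|\le c_0\Lambda U\quad\text{implies}\quad U''\le-c_0\ell\Lambda U\ \text{ and }\ \kappa^2aW\le1/c_0.$$

**Proof:** The claims are scale invariant, so take $W=1$, $t=\kappa$ and $\xi=a$. It suffices to verify them along a subsequence of an arbitrary sequence of pairs $(t,\xi)$. For the implication we may assume $\varphi_t/(\Lambda\varphi)\to0$.

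*First let $t$ have a finite limit.* The function $\varphi/(\xi(1-\xi))$ is positive and extends smoothly to $0\le\xi\le1$. Its values at $\xi=0$ and $\xi=1$ are $g(t)$ and $g(-t)$, where

$$g(t)=\frac1{1-e^{-t}}-\frac1t,\qquad \frac{dg}{dt}=\frac1{t^2}-\frac1{4\sinh^2(t/2)}>0.$$

This gives the order of $U$. It also shows that a limiting critical point has $0<\xi<1$. For such $\xi$ and any constant $\lambda$,

$$t(1-e^{-t})(\varphi-\lambda)=(1-\xi-\lambda t)-e^{-t\xi}+(\xi+\lambda t)e^{-t}.$$

By repeated use of Rolle's theorem, the right side has at most four real zeros, counted with multiplicity. Hence $\varphi-\lambda$ has at most two. Since $\varphi$ is positive and vanishes as $t\to\pm\infty$, it follows that $\varphi_{tt}<0$ at every critical point.

*Next let $t\to\infty$ with $\xi>1/2$.* Then $\varphi=(1-\xi)(1/t+O(e^{-t/3}))$, and this expansion may be differentiated. Thus $t\varphi_t/\varphi\to-1$. Since $\Lambda\le2/t$, this excludes $\varphi_t/(\Lambda\varphi)\to0$.

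*Finally let $t\to\infty$ with $\xi\le1/2$.* Put $\chi(x)=(1-e^{-x})/x$. Then

$$\varphi=\xi\big(\chi(t\xi)-1/t+O(e^{-t/2})\big),$$

and the expansion may be differentiated twice. The bracket is comparable to $\chi(t\xi)$, which gives the order of $U$.

If $t\xi\to x\in(0,\infty]$, then $t\varphi_t/\varphi\to-1+x/(e^x-1)<0$, which is again excluded. If $t\xi\to0$, then

$$\varphi_t/\varphi=(1+o(1))t^{-2}-(1+o(1))\xi/2,\qquad\Lambda=t^{-2}+\xi.$$

It follows that $t^2\xi\to2$ and $\varphi_{tt}/\varphi\sim-2t^{-3}\sim-\frac23\ell\Lambda$. ∎

**Lemma 5:** Let $0\le\theta\le\theta_1$ and $\varepsilon=1/\min(a_*,b)$. Under (3),

$$|R|\le C\varepsilon U,\qquad|R'|\le C\varepsilon\Lambda U,\qquad|R''|\le C\varepsilon\ell\Lambda U. \tag{9}$$

**Proof:** Let $Y\ge0$ be the excess over the threshold crossed. Put $V=e^{Y/4}$, $M=M_N$ and $\tilde N=\sigma^2N$. By (3), the conditional mean of $e^{Y/2}$ given $N$, the earlier steps and the side of exit is at most $C$. This holds for all $|\theta|\le\theta_1$.

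The first two derivatives of the likelihood, divided by the likelihood, are bounded by $C|M|$ and $CQ$, where $Q=1+M^2+\tilde N$.

*The integrands.* Put $t=\kappa W$, $B(t)=t/(1-e^{-t})$ and $\omega(x)=(e^x-1-x)/x^2$. At lower and upper exit, $-u(S_N)$ equals, respectively,

$$r_-=YWg(t)+B(t)Y^2\omega(\kappa Y),\qquad r_+=YWg(-t)+B(-t)Y^2\omega(-\kappa Y).$$

We have $g(t)+g(-t)=1$ and $B(t)=t+B(-t)$. The $j$th derivative of $g(-t)$ is $O((1+t)^{-j-1})$, and $B(-t)$ decays exponentially with its derivatives. Therefore

$$r_-\le CWV,\qquad|r_-^{(j)}|\le C(\ell^{j+1}+W)V\ \ (j=1,2),\qquad|r_+^{(j)}|\le C\ell^{j+1}V\ \ (j=0,1,2). \tag{10}$$

*Lower exit.* Under $F$, Wald's identities show that lower exit has probability at most $Cb/W$, that upper exit has probability at most $Ca/W$, and that $E_0[\tilde N]\le Cab$. Consequently,

$$E_0[\min(\tilde N,\kappa^{-2})]\le C\ell ab/W. \tag{11}$$

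Indeed, (11) is immediate if $\ell=W$ or $\ell\le\min(a,b)$. Otherwise suppose by symmetry that $a\le b$, and run the walk until it leaves $(-a,\ell)$. This takes scaled time at most $Ca\ell$ on average. It ends at the top with probability at most $Ca/\ell$, in which case at most $\ell^2$ is added.

At lower exit the likelihood ratio relative to $F$ is at most $e^{-\theta a-c\kappa^2\tilde N}$. Also $|M|\le a+Y+C\kappa\tilde N$. Using (11), we find

$$E^-[V]\le Ce^{-\theta a}\frac bW,\qquad E^-[V|M|]\le Ce^{-\theta a}\frac{ab}W,\qquad E^-[VQ]\le Ce^{-\theta a}(a+\ell)\frac{ab}W.$$

Since $a^je^{-\theta a}\le Ca_*^j$ for $j=1,2$, the function $R_-=E^-[r_-]$ satisfies

$$R_-\le Cb,\qquad|R_-'|\le Cb\Lambda,\qquad|R_-''|\le Cb\ell\Lambda. \tag{12}$$

*Upper exit.* The martingale $1-e^{-\kappa(S_n+a)}$ gives $(1-e^{-\kappa W})E^+[1]\le\kappa(a+C)$. Hence $E^+[V]\le Ca_*/\ell$, and $R_+=E^+[r_+]\le Ca_*$.

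By (8), (12) and Lemma 4, $E[\tilde N]\le Ca_*b$. Wald's second identity then gives $E[M^2]\le Ca_*b$. At upper exit $M=b-\mu N+Y$, so conditioning on $N$ gives $E^+[VQ]\le Ca_*b$. By the Cauchy-Schwarz inequality, $E^+[V|M|]\le Ca_*(1+b/\ell)$. Together with (10), these bounds yield

$$R_+\le Ca_*,\qquad|R_+'|\le Ca_*(\ell+b),\qquad|R_+''|\le Ca_*\ell(\ell+b). \tag{13}$$

Finally, $1\le\varepsilon\Lambda$. If $b\ge W/2$, then $\ell/b\le2$. Otherwise $\ell\le2a_*$, and so $\ell/b\le2\varepsilon\Lambda$. Dividing (12) and (13) by $U\ge ca_*b$ proves (9). ∎

**Proposition 1:** Under (A2), there is a constant $C$, absolute in case (i) and depending only on $\eta$ in case (ii), with the following property. If $\min(a,b)\ge C\Delta$, then $f$ has exactly one critical point $\theta^*$ in $\Theta$. It is strictly increasing to the left of $\theta^*$ and strictly decreasing to the right, and $|\theta^*|\le C/\sqrt{ab}$.

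**Proof:** Take $\Delta=1$. Choose $\theta_0$ small and then $a,b$ large, so that Lemma 3 applies and $\varepsilon$ is as small as required on $[0,\theta_0]$. By Lemma 3, every nonnegative critical point lies in that interval.

At such a point (8) gives $U'+R'=-(\nu'/\nu)(U+R)=O(U)$. By (9), $|U'|\le C\varepsilon\Lambda U$, so Lemma 4 applies. Differentiating (8) twice now gives

$$\sigma^2f''/\nu\le U''+|R''|+CU\le(-c_0+C\varepsilon)\ell\Lambda U<0.$$

Lemma 4 also gives $\kappa\le C/\sqrt{ab}$.

Negative $\theta$ is handled by changing the sign of $Z$ and interchanging $a$ and $b$. Thus every critical point is a strict local maximum, and there can be at most one. There is one because $f$ increases at $-\theta_0$ and decreases at $\theta_0$. ∎

### II.C Stationary Fusion and a Counterexample

Under stationary conditions each bit equals 1 with a common probability $x$. We now regard the ASN as a function of $x$.

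**Proposition 2:** There are $c,C$, depending only on $(p,q)$, such that for every $K$ the ASN is unimodal if $W+1\le c\sqrt K$ or if $\min(a,b)\ge C\sqrt K$. In the second case its mode lies in $(p,q)$, so the SPRT is exactly minimax over stationary conditions.

**Proof:** Here $\sigma=w\sqrt{Kr(1-r)}$. By the Appendix, (A2)(ii) holds with $\Delta=4\sigma+2w$ and with $\eta$ independent of $K$. The two hypotheses correspond to $\theta=-s$ and $\theta=1-s$. The second case therefore follows from Proposition 1.

In the first case we may assume $P(N>1)>0$, since otherwise $f\equiv1$. At a critical point $\sum_{n\ge1}E[M_n;N>n]=0$, and hence $|\mu|\le W$. If $c$ is small, then $x$ is close to $r$, the variance of $Z$ is at least $\sigma^2/2$, and a step falls in any given interval of length $W$ with probability at most $1/2$. Thus

$$\frac{d^2f}{d\theta^2}=\sum_{n\ge1}E[M_n^2-n\operatorname{Var}Z;N>n]\le P(N>1)\Big(W^2\sum_{n\ge1}(n+1)^22^{1-n}-\frac{\sigma^2}2\Big)<0.\qquad∎$$

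Unimodality can fail when one threshold is very close and the other very distant.

**Proposition 3:** For all integers $K,m\ge1$ there are $0<p<q<1$ and $a,b>0$ for which the ASN has at least $m$ strict local maxima in $(0,p)$. Its maximum over $[0,p]$ is not attained at $p$. Both error probabilities can be made arbitrarily small.

**Proof:** Let $L$ be a large integer. Constants may depend on $K$ and $m$. Put

$$p=\frac{m+3/4}{KL},\qquad r=\frac1{K(2+1/L)},$$

and choose $q>r$ with $\mathrm{kl}(r,q)=\mathrm{kl}(r,p)$, so that $d/w=r$. Measure $S_n$ and the thresholds in units of $Kd$. If $k(n)$ is the number of ones in the first $n$ rounds, then

$$S_n=X_n+k(n)/L,\qquad X_n=2k(n)-n.$$

Take $a=L^2$ and $b=1/L$. We claim that, for $j=0,\dots,m$,

$$E[N]=a+j+1-\frac\lambda L+O(L^{-2})\quad\text{when }x=\frac\lambda{KL},\quad j+\tfrac14\le\lambda\le j+\tfrac34. \tag{14}$$

Let $T$ be the first $n\ge1$ with $X_n\ge0$. The integer steps of $X$ are at least $-1$, so the ballot theorem [15] gives

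$$P(T=\infty)=-E[X_1]=1-2Kx.$$

Moreover $E[X_T;T<\infty]=Kx+O(x^2)$. The first round supplies the leading term. A positive value of $X_T$ in a later round requires at least two ones in that round and a starting point in $[-2K,-1]$. The walk spends bounded expected time in that interval.

Put $n_1=\lfloor L/(2K)\rfloor$ and $a_1=\lfloor a+a/(8m+8)\rfloor$. By Chernoff bounds, the following all hold outside an event of probability $O(e^{-cL})$:

$$S_n\le-n/2\ \text{ for all }n>n_1,\qquad jL<k(a)\le k(a_1)<(j+1)L.$$

Assume that they hold. Up to time $n_1$, the inequality $S_n\ge b$ is equivalent to $X_n\ge0$. Hence $N=T$ if $T\le n_1$.

Otherwise $T=\infty$ and there is no upper exit. A lower exit cannot occur before time $a$. Between times $a$ and $a_1$ it occurs exactly when $X_n$ reaches $-a-j-1$, and this level is reached by time $a_1$. Thus $X_N=-a-j-1$.

The exceptional event is negligible, since $|X_N|\le2KN$ and $E[N^2]=O(L^4)$. Wald's identity gives

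$$(1-2Kx)E[N]=-E[X_N]=(a+j+1)(1-2Kx)-Kx+O(L^{-2}),$$

which proves (14).

For $j=1,\dots,m$ and large $L$, the value at $\lambda=j+\frac14$ exceeds the values at $j-\frac14$ and $j+\frac34$. Each of these $m$ intervals therefore contains an interior local maximum, which is strict by analyticity. The last comparison also shows that $p$ is not a maximizer.

Finally, the false-alarm probability is $O(1/L)$ and the miss probability is at most $e^{-KdL^2}$. Both tend to zero. ∎

## III. EXACTLY ROBUST SEQUENTIAL FUSION UNDER REACTIVE CONDITIONS

In this section constants depend only on $(p,q)$. We work under $H_0$, since complementing the bits gives the case $H_1$. Unless stated otherwise, every bit has probability $p$. Put

$$I=-E[Z]=Kw(r-p),\qquad\epsilon_K=K^{-1/2}e^{-KJ}.$$

Let $m(y)$ be the expected exit time from $y$, with $m=0$ outside $(-a,b)$. Let $Z^\circ=w\,\mathrm{Bin}(K-1,p)-Kd$ be a step in which one bit is forced to zero. The influence of that bit at the state $x$ is

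$$\iota(x)=E[D(x+Z^\circ)],\qquad D(y)=m(y+w)-m(y). \tag{15}$$

A state is called reachable if $S_n$ can equal it at some time $n<N$. The next lemma combines a single-crossing argument with the preservation of unimodality under binomial smoothing (compare [16]).

**Lemma 6:** If $\iota\ge0$ at all reachable states, then $E[N]\le m(0)$ under all reactive conditions. The converse holds if some law in $\mathcal P_0$ has bit probability $p'<p$.

**Proof:** The function $m$ is the limit of the recursion

$$m_0=0,\qquad m_{n+1}(y)=1_{(-a,b)}(y)\big(1+E[m_n(y+Z)]\big).$$

Averaging neighboring terms with weights $1-p$ and $p$ preserves the unimodality of a nonnegative sequence. So does adding 1 and then setting the terms outside an interval to zero. Hence $m$ is unimodal on every coset of $w\mathbb Z$. Along a coset, $D$ is therefore first nonnegative and then nonpositive.

Let the bits of a round have probabilities $p_i\le p$, and let $\tilde Z$ be the resulting step. The derivative of $E[m(x+\tilde Z)]$ in $p_i$ is $\sum_k\beta(k)D(x+wk-Kd)$, where $\beta$ is the law of the sum of the other bits.

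The elementary symmetric functions $e_k$ of their odds satisfy

$$(k+1)e_{k+1}\le(K-1-k)\frac p{1-p}\,e_k.$$

Thus the ratio of $\beta$ to the $\mathrm{Bin}(K-1,p)$ law is nonincreasing. Comparing this ratio with its value at the sign change of $D$ shows that the derivative is at least a nonnegative multiple of $\iota(x)$.

It follows that $E[m(x+\tilde Z)]\le m(x)-1$ at every reachable state. The process $n+m(S_n)$, stopped at $N$, is then a supermartingale, and $E[N]\le m(0)$.

Conversely, suppose $\iota(x)<0$ at a reachable state. Lower one bit probability to $p'$ for one round, after one particular history leading to $x$. This raises $E[N]$ by $(p-p')|\iota(x)|$ times the probability of that history. ∎

Raising a bit can delay a lower exit or cause an upper exit. The next lemma compares the two effects.

**Lemma 7:** Let $K\ge K_0(p,q)$, $W>I$, $x\in(-a,b)$ and $v=x+a$. Then

$$\iota(x)\ge\Gamma(x)-C\frac WK\,\epsilon_Ke^{-s(b-x)}, \tag{16}$$

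where

$$\Gamma(x)\ge c\,\epsilon_Ke^{c\min(v,K)},\qquad\text{and}\qquad\Gamma(x)\ge c/K\ \text{ if }v\ge KI+Kd. \tag{17}$$

**Proof:** Let $G(y)$ be the probability that the unrestricted walk from $y$ first enters $(-\infty,-a]$ at a point of $(-a-w,-a]$. Entry at time zero is allowed. Put $\Gamma(x)=E[G(x+Z^\circ)]$.

Run walks from $y$ and $y+w$ with the same steps. If the higher walk exits at the bottom, it lasts at least as long as the lower one, and strictly longer on the event defining $G$. It exits at the top with probability at most $\min(1,e^{y+w-b})$, because $e^{S_n}$ is a martingale. By Wald's identity, $\sup m\le(W+Kd)/I$. Hence

$$D(y)\ge G(y)-C\frac WK\min(1,e^{y+w-b}).$$

Tilting the bits from $p$ to $r$ gives $P(Z^\circ=z)\le C\epsilon_Ke^{-sz}$. Since $0<s<1$, summation over the lattice proves (16).

For (17) we use Stirling's bound

$$P(\mathrm{Bin}(n,p)=k)\ge cn^{-1/2}e^{-n\,\mathrm{kl}(k/n,p)}. \tag{18}$$

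*Suppose $v<I$.* The count $k$ which puts $x+Z^\circ$ in $(-a-w,-a]$ satisfies $k/K=r-(r-p)v/I+O(1/K)$. By convexity, its relative entropy is at most $J(1-v/I)+O(1/K)$. Thus $\Gamma(x)\ge c\epsilon_Ke^{KJv/I}$.

*Suppose $I\le v\le I+Kd$.* Put $n=\lfloor v/I\rfloor+1$, so that $2\le n\le C$. Take the total count which lands in $(-a-w,-a]$ after $n$ rounds, and divide it as evenly as possible among the rounds. Up to $O(1/K)$, each proportion of ones lies between $p$ and $p+(r-p)/n$. For large $K$ every step is less than $-w$, so the landing is a first entry.

By (18) and convexity, this path has probability at least $cK^{-C}e^{-KJ'}$, where

$$J'=2\,\mathrm{kl}\Big(\frac{p+r}2,p\Big)<J.$$

The bound holds whether the first round has $K$ or $K-1$ random bits, so it applies to both $G$ and $\Gamma$. No step is below $-Kd$. A walk from a greater height must therefore visit the range of heights $[I,I+Kd]$ before going lower. The strong Markov property completes the first bound in (17).

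*For the second bound*, let $KI\le y+a\le KI+Kd$ and $n=\lfloor(y+a)/I\rfloor+1=K+O(1)$. The total count needed to land in $(-a-w,-a]$ after $n$ rounds is within $O(K)$ of its mean $nKp$. By (18), it has probability at least $c/K$. The probability that some step is at least $-w$ is $O(Ke^{-KJ})$. Hence $G(y)\ge c/K$.

By the strong Markov property, this extends to all $y+a\ge KI$. It therefore applies to $y=x+Z^\circ$ whenever $v\ge KI+Kd$. ∎

**Proposition 4:** Under (A1), there are $c_1,C_1>0$, depending only on $(p,q)$, such that the following hold for all $K\ge1$ and $a,b>0$.

(i) If $a+b\le c_1\sqrt K e^{KJ}$, the SPRT is exactly minimax over all reactive conditions.

(ii) Suppose $a+b\ge C_1\sqrt K e^{KJ}$ and some law in $\mathcal P_0$ has bit probability below $p$. Then the SPRT is not exactly minimax over reactive conditions. Moreover, no fusion rule guarantees, under all such conditions, the two error probabilities and two expected sample sizes which the SPRT has at the least-favorable pair.

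**Proof:** (i) By Lemma 6 it suffices to show $\iota\ge0$ on $(-a,b)$.

First suppose $W\le I$, and let $\hat\beta$ be the $\mathrm{Bin}(K-1,p)$ law. Summation by parts gives

$$\iota(x)=\sum_km(x+wk-Kd)\,[\hat\beta(k-1)-\hat\beta(k)].$$

A nonzero term has $wk-Kd>-I$, that is, $k>Kp$. For these $k$ the bracket is nonnegative. If $c_1$ is small, this argument covers all $K<K_0$.

Now let $K\ge K_0$ and $I<W\le c_1/\epsilon_K$. If $v\ge KI+Kd$, the negative term in (16) is at most $Cc_1/K$. For small $c_1$ this is below $\Gamma(x)$.

If $v<KI+Kd$, write $W=v+(b-x)$. The negative term is then at most $C\epsilon_K(v+1)/K$. Since $v\le CK^2$, the quantity $(v+1)e^{-c\min(v,K)}$ is bounded. By (17), the negative term is at most $C\Gamma(x)/K$. Thus $\iota(x)\ge0$ if $K_0$ was chosen large enough. This choice does not depend on $c_1$.

(ii) We first construct a reachable state $x$ with

$$b-w\le x<b\le x+K(w-d).$$

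Follow rounds consisting only of ones up to the last position below $b$. If $K(w-d)\le w$, this position will serve. Otherwise add one round with the largest count that keeps the sum below $b$.

From this state there is a count $k_0\le K-1$ for which $y_0=x+wk_0-Kd$ lies in $[b-w,b)$. Since $|wk_0-Kd|\le w$, (18) gives $P(x+Z^\circ=y_0)\ge c\epsilon_K$.

By the maximal inequality, the walk ever returns to or above its starting point with probability at most $E[e^{sZ}]=e^{-KJ}$. Therefore

$$D(y_0)=-m(y_0)\le-(1-e^{-KJ})\frac{W-w}{Kd}\le-\frac{cW}K. \tag{19}$$

To bound the other terms of (15), let $h(y)$ now be the mean time to reach $(-\infty,-a]$, and put $\delta(y)=h(y+w)-h(y)\ge0$. The coupling used in Lemma 7 gives $D\le\delta$. The sum of $\delta$ over any $K$ consecutive lattice points is at most $(Kw+Kd)/I\le C$.

Also $\delta(y)=E[\delta(y+Z)]$ for $y>-a$. For large $C_1$ we have $x+a>K^2d$. Applying this identity $K-1$ times gives

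$$E[\delta(x+Z^\circ)]=E\big[\delta\big(x+w\,\mathrm{Bin}(K^2-1,p)-K^2d\big)\big].$$

This binomial law is unimodal, with largest atom at most $C/K$. Divide its range into blocks of $K$ points. Apart from three central blocks, each block maximum is at most the average over the next block toward the mode. The block maxima thus sum to at most $C/K$, and $E[\delta(x+Z^\circ)]\le C/K$. Together with (19), this gives

$$\iota(x)\le(C-c\,\epsilon_KW)/K<0$$

when $C_1$ is large. By Lemma 6, some reactive condition has $E[N]>m(0)$.

Finally, a fusion rule with all four guarantees would be a Bayes rule in Lemma 2. Every finite bit string has positive probability under the least-favorable pair, so this rule could never stop before $N$. Under the condition just constructed, its expected sample size would exceed $m(0)$, a contradiction. ∎

**Remark 1:** For the given sensor rule, $J$ is the decay rate which appears in the asymptotic index of [1]. Proposition 4 shows that it also governs the range of exact robustness. Part (i) includes every fixed pair of thresholds once $K$ is large, and it allows an expected number of rounds up to the order $e^{KJ}/\sqrt K$. In this range, reacting to the past gives no advantage over the fixed least-favorable pair.

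## IV. CONCLUSION

The ASN of Wald's test was shown to be unimodal in bounded and in log-concave exponential families, once both thresholds exceed a constant multiple of the scale of one step. Without a condition on the thresholds, even a Bernoulli test can have arbitrarily many local maxima.

For fusion of identical binary sensors which are independent within each round, exact minimaxity against reactive conditions holds up to a threshold distance of order $\sqrt K e^{KJ}$. It fails beyond that order whenever the bit probability is uncertain.

The constants were not optimized, and the sensor rule was held fixed. Unimodality for normal observations at all thresholds, including those within a few standard deviations of the origin, is not settled here.

## APPENDIX

We verify (A2) for log-concave laws. If $F$ has a log-concave density, its tail $\bar F(x)=F(Z\ge x)$ is log-concave. Chebyshev's inequality gives $\bar F(-2\sigma)\ge3/4$ and $\bar F(2\sigma)\le1/4$. Hence

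$$\bar F(x+4\sigma)\le\bar F(x)/3\qquad\text{for all }x\ge0.$$

Iteration gives (3) with $\Delta=4\sigma$, and the lower tail is treated in the same way. Proposition 1 therefore applies whenever $\min(a,b)\ge C\sigma$, with an absolute constant $C$. This includes the normal and exponential distributions.

If $F$ is log-concave on a lattice of span $w$, round $\pm2\sigma$ outward to lattice points. The same argument gives (3) with $\Delta=4\sigma+2w$. This includes the binomial and Poisson distributions, with a constant in Proposition 1 that depends only on an upper bound for $w/\sigma$.
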